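# Stein's Paradox for High-dimensional Logistic Regression: A Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the maximum likelihood estimator (MLE) of a high-dimensional logistic regression can be substantially improved at no cost. We construct an estimator of the success probabilities whose squared error risk never exceeds that of the MLE, for any design and any parameter value. For Gaussian designs with dimension proportional to the sample size, it improves on the MLE by a constant factor throughout the region below the Candès–Sur curve, where the MLE exists. At sparse parameters in this region it coincides, with probability tending to one, with any prescribed consistent estimator, including a closed-form one. The region is sharp: above the curve, no estimator gains a non-vanishing amount without losing a non-vanishing amount elsewhere. The same curve marks the limit of honest confidence sets that adapt to sparsity.

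## 1 Introduction

We study logistic regression when the number of covariates $p$ is proportional to the number of observations $n$. The MLE overfits in this regime [2]. Its usual replacements are shrunken fits [3], penalized likelihood [4], and closed-form estimators such as those of Yang, Lozano and Ravikumar [1]. Their guarantees cover the sparse or bounded part of the parameter space, so using one of them is a bet that the parameter lies there.

In the Gaussian linear model no bet is needed, because the James–Stein estimator [5] beats the MLE at every parameter. For binary responses, the contest between explicit estimators and the MLE goes back to Berkson [6], and the classical exact results favor the MLE. Sample proportions are admissible in every dimension [7], as is the MLE of a decomposable log-linear model [8]. Combining independent problems with finite sample spaces never produces a Stein effect [9]. The improvements for logistic regression in [10, 11] are asymptotic statements in fixed dimension, and the high-dimensional risk formulas of [2, 12] concern parameters chosen independently of the design. None of these bounds the finite-sample risk at all parameters.

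This leads to the question: "Can a simple estimator be made never worse than the logistic MLE, while keeping its advantage where it has one?"

The obstacle is separation. If a hyperplane separates the labels, there are parameters under which those labels are nearly certain and the MLE is nearly perfect. A dominating estimator must therefore reproduce every separable labeling, which ridge, the Lasso and the estimator of [1] do not. Shrinkage has to be switched off somewhere, and switching it off has a cost. In the model of independent proportions, [7] shows that this cost cannot be recovered.

We show that for Gaussian designs separation is the only obstacle. The answer is affirmative all the way up to the separability threshold of Cover [13] and Candès and Sur [14], and negative beyond it. Our starting point is the least squares fit to the signed labels, which is the core of the closed-form logistic estimator in [1]. With its diagonal removed, this fit gives a James–Stein direction for the logistic MLE. We combine it with a small correction that pays for switching off, and with a test that certifies a sparse fit against all alternatives.

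## 2 Setup

The design $X\in\mathbb R^{n\times p}$ is nonzero, with rows $x_i$ and column space $\mathcal X$. The labels $y_i\in\{0,1\}$ are independent with means $\pi_i$. The logistic model is

$$\pi=\sigma(X\theta),\qquad \sigma(t)=1/(1+e^{-t}),\qquad \theta\in\mathbb R^p. \tag{1}$$

Scalar functions act entrywise. We write $\bar y=2y-1$, $\|u\|_n=\|u\|_2/\sqrt n$, and $t_\pm=\max(\pm t,0)$. The labeling $y^i$ is $y$ with label $i$ flipped, and $\rho(y,y')$ is the Hamming distance divided by $n$.

**Risk.** An estimator $\delta(y)\in\mathbb R^n$ may depend on $X$. Its risk, conditional on $X$, is $R(\pi,\delta)=\mathbb E_\pi\|\delta(y)-\pi\|_n^2$. Under (1) we also write $R(\theta,\delta)$.

**The MLE.** Let $\hat\pi$ maximize the likelihood over the closure of the model (1). The residual $r=y-\hat\pi$ is orthogonal to $\mathcal X$. Call $y$ *separable* if some $\eta\in\mathcal X$ has $\bar y_i\eta_i>0$ for all $i$. In that case $\hat\pi=y$.

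**Overlap.** We measure the distance from separability by a variant of the complexity measure of [15]:

$$\mu(y)=\min_{\eta\in\mathcal X,\ \|\eta\|_n=1}\ \frac1n\sum_i(\bar y_i\eta_i)_- .$$

By Cauchy–Schwarz, $\mu\le1$ and $|\mu(y)-\mu(y')|\le\rho(y,y')^{1/2}$.

## 3 Estimators that Dominate the MLE

Let $H$ be the orthogonal projection onto $\mathcal X$, and put

$$z=(H-\operatorname{diag}H)\,\bar y,\qquad b=\sum_iH_{ii}|r_i|.$$

Our analogue of the James–Stein estimator is

$$\hat\pi-\frac{b}{\|z\|_2^2}\,z. \tag{2}$$

We add a correction and a cutoff to (2), and then a rule for switching to a sparse estimator.

**The correction.** Fix $y_3,\dots,y_n$, and let $r^{jl}$ be the residual when $(y_1,y_2)=(j,l)$. Consider four linear equations in the unknowns $h_1(0),h_1(1),h_2(0),h_2(1)$:

$$h_1(l)\,r_1^{jl}+h_2(j)\,r_2^{jl}=n^{-3},\qquad j,l\in\{0,1\}. \tag{3}$$

Up to sign, their determinant is

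$$D(y)=r_1^{00}r_2^{10}r_1^{11}r_2^{01}-r_2^{00}r_1^{10}r_2^{11}r_1^{01}. \tag{4}$$

If $|D(y)|\ge1/n$, solve (3) and set $h(y)=(h_1(y_2),h_2(y_1),0,\dots,0)$. Otherwise set $h(y)=0$.

**The cutoff.** Call a labeling *regular* if

$$\mu\ge1/\log n,\qquad b\ge n/\log n,\qquad |D|\ge1/n.$$

Let $L=\lceil\log^4n\rceil$. Let $G$ be the set of labelings whose Hamming ball of radius $L+1$ contains only regular labelings. Write $d_G$ for the Hamming distance to $G$, which is infinite if $G$ is empty. Define

$$\delta_{\rm JS}=\hat\pi-\zeta z+h,\qquad 
\zeta=\begin{cases}\dfrac{b}{\|z\|_2^2}\,e^{-d_G/\log^2n},& d_G\le L,\\[4pt] 0,& d_G>L.\end{cases} \tag{5}$$

**The switch.** Let $\tilde\pi(y)\in[0,1]^n$ be any candidate estimator. Fix a sparsity level $1\le k\le p$ and a tolerance $\epsilon$, both depending on $n$, such that

$$\epsilon\to0,\qquad \epsilon\ge1/\log\log n,\qquad k\log(ep/k)=o(n\epsilon^j)\ \text{ for every fixed } j. \tag{6}$$

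If $p\asymp n$ and $k=o(n)$, every sufficiently slowly vanishing $\epsilon$ satisfies (6). Let

$$\mathcal S=\{\eta=X\theta:\ \|\theta\|_0\le k,\ \|e^{|\eta|}\|_n\le1/\epsilon\}.$$

Appendix B constructs weights $w_i(y)\ge0$ with $\sum_iw_i(y)\bar y_ix_i=0$. For $\eta^0\in\mathcal S$ put

$$\Psi(y,\eta^0)=\frac1n\sum_i\Big[w_i(y^i)\,e^{-\bar y_i\eta^0_i}-w_i(y)\Big]. \tag{7}$$

We say that $y$ *certifies* $\eta^0$ if $\mu(y)\ge6\epsilon$ and $\Psi(y,\eta^0)\le\epsilon^3/24$. Let $\mathcal A$ be the set of $y\in G$ with $b\ge4\epsilon n$ that certify some $\eta^0\in\mathcal S$ satisfying $\|\tilde\pi(y)-\sigma(\eta^0)\|_n\le\epsilon$. Our final estimator is

$$\delta_{\rm safe}=\tilde\pi\ \text{ on }\mathcal A,\qquad \delta_{\rm safe}=\delta_{\rm JS}\ \text{ off }\mathcal A. \tag{8}$$

### 3.1 Insights Behind the Construction

**(Shrinkage)** The entry $z_i$ does not depend on $y_i$, so it is uncorrelated with the noise $y_i-\pi_i$. On the other hand, $Hr=0$ gives $\langle z,r\rangle=-b$. Hence $z$ is positively correlated with the error $\hat\pi-\pi$, by an observable amount. This takes the place of Stein's unbiased risk estimate [16].

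**(Paying for the cutoff)** The cutoff leaves a super-polynomially small loss at its boundary. The correction $h$ gains a polynomially small amount on each square of four labelings separately, so it has no boundary of its own. The equation $D=0$ is Kolmogorov's reversibility condition, on one square, for the chain that flips label $i$ at rate $|r_i|$. It holds for independent proportions, in agreement with [7]. We prove that it fails for Gaussian designs.

**(Certification)** Flipping label $i$ at rate $w_i$ makes $X^\top y$ a martingale. Every likelihood ratio in the model is a convex function of $X^\top y$, and therefore drifts upward. The statistic (7) measures this drift, in the spirit of the generator form of Stein's method [17]. Nonzero rates with this property exist exactly when the labels are not separable.

### 3.2 Statistical Guarantees

Our first theorem assumes nothing about the design. Let

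$$\Gamma(\pi)=\mathbb E_\pi\Big[\frac{b^2}{n\|z\|_2^2}\,\mathbf 1\{y\in G\}\Big]\ge0 .$$

**Theorem 1.** *Assume (6). For all sufficiently large $n$, the following hold for every design $X$ and every candidate $\tilde\pi$.*

*(A) For every $\pi\in[0,1]^n$, whether or not it satisfies (1),*
$$R(\pi,\delta_{\rm JS})\le R(\pi,\hat\pi)-\tfrac34\Gamma(\pi).$$

*(B) For every $\theta\in\mathbb R^p$,*
$$R(\theta,\delta_{\rm safe})\le R(\theta,\hat\pi)-\tfrac12\Gamma(\sigma(X\theta)).$$

*(C) If an estimator $\delta$ satisfies $R(\theta,\delta)\le R(\theta,\hat\pi)+\Delta$ for all $\theta$, where $\Delta\ge0$, then for all $\theta$,*
$$R(\theta,\delta)\ge R(\theta,\hat\pi)-2\sqrt\Delta-\mathbb P_\theta(y\text{ is not separable}).$$

These bounds meet under the following conditions.

**(C1)** The rows $x_i$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ invertible, and $p/n\to\kappa\in(0,\infty)$.

**(C2)** The labels follow (1) with a deterministic parameter $\theta^*$, and $\theta^{*\top}\Sigma\theta^*\to\gamma^2<\infty$.

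Let $Z,Z'$ be independent standard normals. Let $Y\in\{\pm1\}$ satisfy $\mathbb P(Y=1\mid Z,Z')=\sigma(\gamma Z')$, and put $U=YZ'$. Define

$$\kappa^*(\gamma)=\min_{t\in\mathbb R}\mathbb E(Z-tU)_+^2 .$$

In particular $\kappa^*(0)=1/2$. Candès and Sur [14] prove that the probability that a finite MLE exists tends to one if $\kappa<\kappa^*(\gamma)$, and to zero if $\kappa>\kappa^*(\gamma)$. Gaussian rows are in general position, so nonexistence is almost surely the same as separability.

**Theorem 2.** *Assume (C1), (C2) and (6).*

*(A) If $\kappa<\kappa^*(\gamma)$, there is $c=c(\kappa,\gamma)>0$ such that, with probability tending to one over $X$, both $\delta=\delta_{\rm JS}$ and $\delta=\delta_{\rm safe}$ satisfy*
$$R(\theta,\delta)\le R(\theta,\hat\pi)\ \text{ for all }\theta\in\mathbb R^p,\qquad R(\theta^*,\delta)\le R(\theta^*,\hat\pi)-c .$$

*(B) Suppose in addition that $\|\theta^*\|_0\le k$ and $\mathbb P(\|\tilde\pi-\sigma(X\theta^*)\|_n\le\epsilon)\to1$. Then $\mathbb P(\delta_{\rm safe}=\tilde\pi)\to1$, and $R(\theta^*,\delta_{\rm safe})/R(\theta^*,\hat\pi)\to0$ in probability.*

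*(C) If $\kappa>\kappa^*(\gamma)$, every estimator with $\sup_\theta[R(\theta,\delta)-R(\theta,\hat\pi)]\le o_P(1)$ has $R(\theta^*,\delta)=R(\theta^*,\hat\pi)+o_P(1)$.*

**Remark 1.** The estimators use neither $\gamma$ nor $\Sigma$. The domination has no error term, and it includes parameters that are arbitrarily large or chosen after seeing $X$. Part (A) needs no sparsity.

**Remark 2.** Sparsity enters only through the covering number of $\mathcal S$. The proofs apply equally to group-sparse or low-rank classes with covering numbers of the same size.

**Remark 3.** On $G$, the estimator $\delta_{\rm JS}$ differs from the explicit formula (2) by $O(n^{-2})$ in two coordinates. We do not claim that the safeguards can be evaluated in polynomial time. Theorem 2 does not cover $p=o(n)$ or the critical case $\kappa=\kappa^*(\gamma)$.

## 4 Key Corollaries

**Closed-form estimators.** Let $S_\lambda$ be entrywise soft thresholding and $T_\nu$ entrywise hard thresholding. Let $m(t)=\mathbb E[Z\tanh(tZ/2)]$, and define

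$$\hat\beta=S_\lambda\Big(\big[T_\nu(X^\top X/n)\big]^{-1}X^\top\bar y/n\Big),\qquad \tilde\theta=\frac{m^{-1}(\|X\hat\beta\|_n)}{\|X\hat\beta\|_n}\,\hat\beta,$$

with $\tilde\theta=0$ when this is undefined. The logistic estimator of [1] is a fixed multiple of $\hat\beta$. However, $\hat\beta$ estimates $\theta^*m(\gamma)/\gamma$, and this factor varies with $\gamma$. The consistency claim of [1, Corollary 1] therefore needs a data-dependent rescaling, which we take from the ideas of [18, 19].

**Corollary 1.** *Assume (C1), (C2), $\kappa<\kappa^*(\gamma)$, and $\|\theta^*\|_0\le k$ with $k\log p=o(n)$. Suppose that $\Sigma$ has bounded diagonal and boundedly many nonzero entries per row, and that $\Sigma^{-1}$ has bounded absolute row sums. Let $\lambda,\nu$ be sufficiently large constant multiples of $\sqrt{\log p/n}$. Then for large $n$ there is an estimator that is no worse than the MLE at any $\theta\in\mathbb R^p$, and that equals $\sigma(X\tilde\theta)$ with probability tending to one under $\theta^*$. Its loss at $\theta^*$ is $O_P(k\log p/n)$, while the risk of the MLE stays bounded away from zero in probability.*

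**Confidence sets.** Call a nonrandomized set $\mathcal C(y)\subseteq[0,1]^n$ *honest* if $\mathbb P_\theta(\sigma(X\theta)\in\mathcal C)\ge0.95$ for every $X$ and $\theta$. In the Gaussian model with known noise level, honest sets can shrink at sparse parameters whatever the ratio $p/n$ [20, 21]. Logistic regression behaves differently.

**Corollary 2.** *Assume (C1), (C2) and $\|\theta^*\|_0\le k=o(n)$. For large $n$ there is an honest set, constructed from $(X,y,k)$ alone, whose $\|\cdot\|_n$-diameter tends to zero in probability whenever $\kappa<\kappa^*(\gamma)$. If $\kappa>\kappa^*(\gamma)$, every honest set has diameter at least some $c(\gamma)>0$ with probability at least $0.95-o(1)$.*

# Appendix

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change between lines. They are absolute in Appendices A–C and may depend on $\kappa,\gamma$ in Appendix D.

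## A Useful Lemmas

**Lemma 1.** *Let $a\in[0,1/2]$, $\tau>0$ and $\mu(y)\ge a+\tau$. The function*
$$\eta\mapsto\sum_i\big[\log(1+e^{-\bar y_i\eta_i})-a\bar y_i\eta_i\big]$$
*has a unique minimizer $\eta$ on $\mathcal X$, and $\|\eta\|_n\le1/\tau$. The vector $v^a(y)=y+a\bar y-\sigma(\eta)$ is orthogonal to $\mathcal X$ and satisfies $a\le\bar y_iv^a_i\le2$. If also $\mu(y')\ge a+\tau$, then*
$$\|v^a(y)-v^a(y')\|_n\le3\tau^{-1/2}\rho(y,y')^{1/4}.$$

Note that $v^0$ is the residual $r$.

*Proof.* The objective is strictly convex, is at least $n(\mu(y)-a)\|\eta\|_n$, and equals $n\log2$ at zero. This gives existence, uniqueness and the norm bound. Orthogonality is the stationarity condition, and the entrywise bounds are immediate. Since $0<\sigma'\le1/4$, orthogonality gives

$$\|\sigma(\eta)-\sigma(\eta')\|_2^2\le\tfrac14\langle\sigma(\eta)-\sigma(\eta'),\eta-\eta'\rangle=\tfrac{1+2a}4\langle y-y',\eta-\eta'\rangle\le n\rho^{1/2}/\tau .$$

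The term $y+a\bar y$ changes by at most $2\rho^{1/2}$ in $\|\cdot\|_n$, and $\tau\le1$. ∎

**Lemma 2.** *If $|f(y)-f(y')|\le K\rho(y,y')^{1/4}$ on $\{0,1\}^n$, then under every product measure,*
$$\mathbb P(|f-\mathbb Ef|>t)\le2\exp\big(-2n(t/2K)^8\big).$$

*Proof.* With $M=K^4/(t/2)^3$ we have $K\rho^{1/4}\le t/2+M\rho$. Hence $f^\sharp(y)=\min_{y'}[f(y')+M\rho(y,y')]$ lies between $f-t/2$ and $f$. It has bounded differences $M/n$. Apply McDiarmid's inequality [22] to $f^\sharp$ at level $t/2$. ∎

**Lemma 3.** *Let $B^{+j}$ be the Hamming neighborhood of radius $j$ of a set $B\subseteq\{0,1\}^n$. If a product measure has $\mathbb P(B)\le e^{-n/\log n}$, then $\mathbb P(B)\le n^{-5}\mathbb P(B^{+L})$.*

*Proof.* Assume $\mathbb P(B)>0$. Tensorization of entropy [22], applied to the indicator of a set $F$, and the inequality $q\log(1/q)\le1-q$ give

$$\mathbb P(F)\log\frac1{\mathbb P(F)}\le\sum_i\mathbb P(y\notin F,\ y^i\in F)\le n\,\mathbb P(F^{+1}\setminus F).$$

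If $\mathbb P(B^{+L})\ge\mathbb P(B)^{1/2}$, the claim is immediate. Otherwise each of the $L$ enlargements multiplies the probability by at least $1+1/(2\log n)$. The product of these factors exceeds $n^5$. ∎

## B The Certification Test

Let $\chi_j(y)=\min\{1,(\mu(y)/\epsilon-j)_+\}$. Set $v^\circ=\chi_2v^\epsilon$, with the value zero where $\chi_2=0$. Let $\xi$ have i.i.d. Bernoulli$(s)$ entries, where $s=\epsilon^2/4$, and let $\oplus$ denote addition modulo two. The weights in (7) are

$$w_i(y)=\chi_4(y)\,\bar y_i\,\mathbb E_\xi\,v_i^\circ(y\oplus\xi).$$

Averaging over $\xi$ stabilizes the terms $w_i(y^i)$, much as added noise is used to evaluate a divergence in [23].

**Proposition 1.** *Assume (6). For every $X$ and $\eta\in\mathcal X$, the following hold together with probability at least $1-e^{-n/\log n}$ under $\pi=\sigma(\eta)$.*

*(i) Every certified $\eta^0\in\mathcal S$ has $\|\sigma(\eta^0)-\sigma(\eta)\|_n\le\epsilon$.*

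*(ii) If $\eta\in\mathcal S$ and $\mu(y)\ge6\epsilon$, then $y$ certifies $\eta$.*

*Proof.* **(Weights)** Each $v^\circ(y\oplus\xi)$ is orthogonal to $\mathcal X$, hence so is $(\bar y_iw_i)_i$.

Suppose $\mu(y)\ge4\epsilon$. Given $\xi_i=0$, we always have $\bar y_iv_i^\circ(y\oplus\xi)\ge0$. By Markov's inequality, at most $\epsilon^2n$ labels are flipped with conditional probability at least $3/4$. In that case $\mu(y\oplus\xi)\ge3\epsilon$, so $\bar y_iv_i^\circ(y\oplus\xi)\ge\epsilon$. Given $\xi_i=1$, this quantity is at least $-2$. Its mean is thus at least $\frac34(1-s)\epsilon-2s\ge\epsilon/2$. Consequently $0\le w_i\le2$ everywhere, and $w_i\ge\epsilon/2$ where $\mu\ge5\epsilon$.

**(Mean)** Put $u=\eta-\eta^0\in\mathcal X$. Substitute $y\to y^i$ in the first term of (7), and use $\mathbb P(y^i)/\mathbb P(y)=e^{-\bar y_i\eta_i}$. Since $\sum_iw_i\bar y_iu_i=0$,

$$\mathbb E\Psi(y,\eta^0)=\frac1n\mathbb E\sum_iw_i\big(e^{-\bar y_iu_i}-1\big)=\frac1n\mathbb E\sum_iw_i\big(e^{-\bar y_iu_i}-1+\bar y_iu_i\big).$$

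This vanishes when $\eta^0=\eta$. In general, $e^{-t}-1+t\ge\frac13\min(t^2,1)$ gives

$$\mathbb E\Psi(y,\eta^0)\ge\frac\epsilon6\,\|\sigma(\eta)-\sigma(\eta^0)\|_n^2\;\mathbb P(\mu\ge5\epsilon). \tag{9}$$

**(Concentration)** Call a function of $y$ *stable* if its increments are at most $\epsilon^{-C}\rho^{1/4}$, measured in $\|\cdot\|_n$ for vectors. The functions $\mu$, $\chi_j$ and $\bar y$ are stable. So is $v^\circ$: use Lemma 1 if both labelings have $\mu\ge2\epsilon$, and otherwise use the stability of $\chi_2$ and $|v_i^\epsilon|\le2$. It follows that $w$ is stable.

Next, changing $\xi_i$ to $1-\xi_i$ gives

$$w_i(y^i)=-\chi_4(y^i)\,\bar y_i\,\mathbb E_\xi\Big[\Big(\frac{1-s}{s}\Big)^{2\xi_i-1}v_i^\circ(y\oplus\xi)\Big].$$

The multiplier inside the expectation is at most $1/s$, and $|\chi_4(y^i)-\chi_4(y'^{\,i})|\le\rho^{1/2}/\epsilon$ for every $i$. Hence $(w_i(y^i))_i$ is stable too.

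By Cauchy–Schwarz and $\|e^{|\eta^0|}\|_n\le1/\epsilon$, the function $\Psi(\cdot,\eta^0)$ is stable, uniformly over $\mathcal S$. For the same reason, $\Psi(y,\cdot)$ is $(4/\epsilon)$-Lipschitz on $\mathcal S$.

The set $\mathcal S$ lies in a ball of radius $1/\epsilon$ and in a union of $\binom pk$ subspaces of dimension at most $k$. It therefore contains an $\epsilon^5$-net of size at most $\binom pk(3\epsilon^{-6})^k$. Lemma 2 bounds the probability of a deviation of $\epsilon^3/50$ at one net point by $2\exp(-n\epsilon^C)$. By (6) and a union bound, with probability at least $1-e^{-n/\log n}$,

$$\sup_{\eta^0\in\mathcal S}|\Psi-\mathbb E\Psi|<\epsilon^3/24,\qquad |\mu-\mathbb E\mu|\le\epsilon/3. \tag{10}$$

**(Conclusion)** On (10), claim (ii) is immediate. For (i), suppose first that $\mathbb P(\mu\ge5\epsilon)\ge1/2$. By (9), any $\eta^0$ with $\|\sigma(\eta^0)-\sigma(\eta)\|_n>\epsilon$ has $\mathbb E\Psi>\epsilon^3/12$, so it is not certified on (10). Otherwise, the event $\{\mu<5\epsilon\}$ intersects (10). Then $\mu<6\epsilon$ throughout (10), and nothing is certified. ∎

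## C Proof of Theorem 1

**Part (A).** Both $H$ and $\operatorname{diag}H$ lie between $0$ and $I$. Thus $\|z\|_2\le\sqrt n$, and flipping one label changes $z$ by at most $2$ in Euclidean norm. Also $\langle z,r\rangle=-b$, so $b\le\sqrt n\|z\|_2$. At regular labelings this gives

$$\|z\|_2\ge\sqrt n/\log n,\qquad b/\|z\|_2^2\le n/b\le\log n .$$

By Lemma 1, adjacent regular labelings have $|b-b'|\le3n^{3/4}\sqrt{\log n}$. Their values of $b/\|z\|_2^2$ therefore have ratio $1+O(n^{-1/5})$. Writing $\omega(y)=\max_i|\zeta(y^i)-\zeta(y)|$, we obtain

$$\omega\le\frac{2\zeta}{\log^2n}+n^{-5}\,\mathbf 1\{d_G\le L+1\}. \tag{11}$$

The first term covers $d_G\le L-1$. If $d_G\in\{L,L+1\}$, every value of $\zeta$ involved is at most $e^{-(L-1)/\log^2n}\log n\le n^{-5}$. If $d_G>L+1$, they all vanish.

The coefficients in (3) are at most one in absolute value. Cramer's rule and Hadamard's inequality give $|h_i|\le16n^{-2}$. Hence

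$$-2\langle h,r\rangle+\|h\|_2^2\le-n^{-3}\mathbf 1\{|D|\ge1/n\}\le-n^{-3}\mathbf 1\{d_G\le L+1\}. \tag{12}$$

Neither $h_i$ nor $z_i$ depends on $y_i$. Thus $\mathbb E\langle h,y-\pi\rangle=0$. Moreover, $\mathbb E[\zeta z_i(y_i-\pi_i)]$ is unchanged if we subtract from $\zeta$ its value at $y_i=0$. It follows that

$$|\mathbb E\,\zeta\langle z,y-\pi\rangle|\le\mathbb E\,\omega\|z\|_1\le n\,\mathbb E\omega .$$

Now expand the loss using $\hat\pi-\pi=(y-\pi)-r$. Since $\zeta\|z\|_2^2\le b$ and $2\|z\|_2\|h\|_2\le1$,

$$\begin{aligned}
n\big[R(\pi,\delta_{\rm JS})-R(\pi,\hat\pi)\big]
&=\mathbb E\big[-2\zeta b-2\langle h,r\rangle+\|h-\zeta z\|_2^2-2\zeta\langle z,y-\pi\rangle\big]\\
&\le\mathbb E\big[-\zeta(b-1)+2n\omega-2\langle h,r\rangle+\|h\|_2^2\big].
\end{aligned}$$

Wherever $\zeta>0$ we have $b\ge n/\log n$, so $1+4n/\log^2n\le b/4$. Inserting (11) and (12) yields

$$R(\pi,\delta_{\rm JS})\le R(\pi,\hat\pi)-\tfrac34\Gamma(\pi)-\tfrac12n^{-4}\,\mathbb P_\pi(d_G\le L+1). \tag{13}$$

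**Part (B).** Fix $\pi=\sigma(X\theta)$, and let $B=\{y\in\mathcal A:\|\tilde\pi(y)-\pi\|_n>2\epsilon\}$. Proposition 1(i) gives $\mathbb P(B)\le e^{-n/\log n}$. Since $B\subseteq G$, Lemma 3 gives $\mathbb P(B)\le n^{-5}\mathbb P(d_G\le L)$. On $\mathcal A$ we have $b^2/(n\|z\|_2^2)\ge16\epsilon^2$. Therefore

$$R(\pi,\delta_{\rm safe})-R(\pi,\delta_{\rm JS})\le4\epsilon^2\,\mathbb P(\mathcal A)+\mathbb P(B)\le\tfrac14\Gamma(\pi)+n^{-5}\mathbb P(d_G\le L).$$

Adding (13) proves the claim.

**Part (C).** Suppose $X\beta$ separates $y$. As $t\to\infty$, the law of the labels under $t\beta$ concentrates on $y$. So $R(t\beta,\hat\pi)\to0$ and $R(t\beta,\delta)\to\|\delta(y)-y\|_n^2$. Thus $\|\delta(y)-\hat\pi(y)\|_n\le\sqrt\Delta$ at every separable $y$. At these labelings $\delta$ reduces the loss by at most $2\sqrt\Delta$. At the others it reduces the loss by at most one. ∎

## D Proof of Theorem 2

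In the next two lemmas, assume (C1), (C2) and $\kappa<\kappa^*(\gamma)$. The quantities $\mu,b,D$ depend on $X$ only through $\mathcal X$. For their analysis we may therefore take $\Sigma=I$, with $\theta^*$ along the first axis. With probability tending to one, $\|X\|_{\rm op}\le C\sqrt n$ and $\min_i\|x_i\|_2^2\ge cn$, so that $\min_iH_{ii}\ge c$.

**Lemma 4.** *With probability tending to one, $\sum_i(\bar y_i\langle x_i,\beta\rangle)_-\ge cn\|\beta\|_2$ for all $\beta\in\mathbb R^p$.*

*Proof.* We use Gordon's comparison inequality in the form given in [24]. Let the matrix $W$ and the vectors $g,g'$ have independent standard normal entries. If $\beta'$ and $u$ range over compact sets and $f$ is continuous, then

$$\mathbb P\Big(\min_{\beta'}\max_u\,[u^\top W\beta'+f(\beta',u)]<a\Big)\le2\,\mathbb P\Big(\min_{\beta'}\max_u\,[\|\beta'\|_2\langle g,u\rangle+\|u\|_2\langle g',\beta'\rangle+f(\beta',u)]\le a\Big).$$

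Write a unit vector as $\beta=(t,\beta')$, and put $s=\|\beta'\|_2$ and $U_i=\bar y_ix_{i1}$. The matrix $W$ with entries $-\bar y_ix_{ij}$, $j\ge2$, is standard Gaussian and independent of $(U_i)$. For any $M>0$,

$$M\sum_i(\bar y_i\langle x_i,\beta\rangle)_-=\max_{u\in[0,M]^n}\Big[u^\top W\beta'-t\sum_iu_iU_i\Big].$$

Apply the comparison conditionally on $(U_i)$, once for each sign of $t$. In the comparison problem, the choice $u_i=\min\{(sg_i-tU_i)_+,M\}$ gives a value of at least $\|u\|_2(\|u\|_2-s\|g'\|_2)$.

We have $\|g'\|_2^2/n\to\kappa$. Uniformly on the half circle $s^2+t^2=1$, $s\ge0$, the law of large numbers gives

$$\|u\|_2^2/n\to\mathbb E\min\{(sZ-tU)_+,M\}^2 .$$

As $M\to\infty$, this limit converges uniformly to $\mathbb E(sZ-tU)_+^2$. That quantity exceeds $s^2\kappa$ on the whole half circle: for $s>0$ because $\kappa<\kappa^*(\gamma)$, and for $s=0$ because $U$ takes both signs. By compactness, for a large fixed $M$ the comparison value is at least $cn$ with probability tending to one. ∎

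**Lemma 5.** *With probability tending to one, $|D(y')|\ge1/n$ for all $y'$ within Hamming distance $L+1$ of $y$.*

*Proof.* We use a leave-two-out expansion, related to the leave-one-out analysis of [2]. Condition on observations $3,\dots,n$, and let $X_0$ be their design matrix. We may assume that $\|X_0\|_{\rm op}\le C\sqrt n$ and that Lemma 4 holds for these observations. It then holds, with a smaller constant, for each $y'$. The rows $x_1,x_2$ remain independent standard Gaussian vectors. The notation $\tilde O$ hides powers of $\log n$, and all bounds are uniform in $y'$.

**(Strong convexity)** Let $\ell$ be the negative log-likelihood of observations $3,\dots,n$ with labels $y'$. Its Hessian is $V(\theta)=X_0^\top\operatorname{diag}(\sigma'(X_0\theta))X_0$. Since $\ell(\theta)\ge cn\|\theta\|_2$ and $\ell(0)\le n$, all minimizers considered below lie in a fixed ball.

On any fixed ball, $cnI\preceq V(\theta)\preceq CnI$. For the lower bound, note that $\|X_0\beta\|_1\ge cn\|\beta\|_2$, and that deleting $an$ rows lowers the left side by at most $C\sqrt a\,n\|\beta\|_2$. Take a small fixed $a$ and delete the $an$ rows with the largest $|\langle x_l,\theta\rangle|$. On the remaining rows $\sigma'$ is bounded below, and Cauchy–Schwarz gives the bound.

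Let $\theta'$ minimize $\ell$, and put $V'=V(\theta')$ and $\eta'=X_0\theta'$. Write $\theta_0,V_0$ for the case $y'=y$. Strong convexity gives

$$\|\theta'-\theta_0\|_2=\tilde O(n^{-1/2}),\qquad \|V'^{-1}-V_0^{-1}\|_F\le Cn^{-1}\|X_0(\theta'-\theta_0)\|_2=\tilde O(n^{-1}).$$

**(Gaussian estimates)** For $i=1,2$ define

$$t_i=\langle x_i,\theta_0\rangle,\qquad q=\operatorname{tr}V_0^{-1},\qquad g=\sqrt n\,x_1^\top V_0^{-1}x_2,\qquad a^i=X_0V'^{-1}x_i .$$

There are at most $n^{L+2}$ labelings $y'$, so a union bound over them costs only powers of $\log n$. Gaussian tail bounds and the Hanson–Wright inequality give, with probability tending to one,

$$\|x_i\|_2=O(\sqrt n),\qquad \|a^i\|_\infty=\tilde O(n^{-1/2}),\qquad \langle x_i,\theta'\rangle=t_i+\tilde O(n^{-1/2}),$$

$$x_i^\top V'^{-1}x_i=q+\tilde O(n^{-1/2}),\qquad x_1^\top V'^{-1}x_2=g/\sqrt n+\tilde O(n^{-1}),$$

$$\sum_l\sigma''(\eta'_l)(a^i_l)^2a^j_l=\tilde O(n^{-1})\qquad(i\ne j). \tag{14}$$

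For (14), condition also on $x_i$. The sum is then a centered Gaussian with standard deviation at most $\|V'^{-1}X_0^\top\|_{\rm op}\sqrt n\,\|a^i\|_\infty^2=\tilde O(n^{-1})$.

**(Adding the two rows)** For $s\in[-1,1]^2$, let $\theta(s)$ minimize $\ell(\theta)-\langle s_1x_1+s_2x_2,\theta\rangle$. The Jacobian of $s\mapsto(\langle x_i,\theta(s)\rangle)_{i=1,2}$ is

$$K_{ij}(s)=x_i^\top V(\theta(s))^{-1}x_j .$$

Put $a=s_1a^1+s_2a^2$. At the point $\theta'+V'^{-1}(s_1x_1+s_2x_2)$, the gradient of the objective is

$$X_0^\top\big[\sigma(\eta'+a)-\sigma(\eta')-\sigma'(\eta')a\big],$$

with products taken entrywise. Its norm is $\tilde O(1)$. Strong convexity gives $\|X_0\theta(s)-\eta'-a\|_2=\tilde O(n^{-1/2})$. Hence $\Delta=\sigma'(X_0\theta(s))-\sigma'(\eta')$ satisfies

$$\|\Delta-\sigma''(\eta')a\|_2=\tilde O(n^{-1/2}),\qquad\|\Delta\|_\infty=\tilde O(n^{-1/2}).$$

The resolvent identity gives $K_{ij}(s)=K_{ij}(0)-\sum_l\Delta_la_l^ia_l^j+\tilde O(n^{-1})$. Replacing $\Delta$ by $\sigma''(\eta')a$ costs a further $\tilde O(n^{-1})$, by Cauchy–Schwarz. Using (14), uniformly in $s$,

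$$K_{ii}(s)=q+\tilde O(n^{-1/2}),\qquad K_{12}(s)=g/\sqrt n+\tilde O(n^{-1}). \tag{15}$$

**(The determinant)** Give the first two observations fractional labels $u\in[0,1]^2$, and let $\eta_1(u),\eta_2(u)$ be their fitted linear predictors. The MLE is $\theta(s)$ with $s_i=u_i-\sigma(\eta_i)$. Let $\psi$ be the inverse of $t\mapsto t+q\sigma(t)$. By (15), $\eta_i=t_i+qs_i+o(1)$, so

$$\eta_i(u)=\psi(t_i+qu_i)+o(1).$$

Implicit differentiation gives $\partial\eta/\partial u=(I+KJ)^{-1}K$, where $J=\operatorname{diag}(\sigma'(\eta_1),\sigma'(\eta_2))$. Both off-diagonal entries equal $K_{12}/\det(I+KJ)$. Since $\psi'=1/(1+q\sigma'(\psi))$,

$$\sqrt n\,\frac{\partial\eta_1}{\partial u_2}=\sqrt n\,\frac{\partial\eta_2}{\partial u_1}=g\,\psi'(t_1+qu_1)\,\psi'(t_2+qu_2)+o_P(1). \tag{16}$$

Both products in (4) are positive. The logarithm of the first divided by the second is

$$\Lambda=[f_2(1)-f_2(0)]-[f_1(1)-f_1(0)],$$

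where

$$f_1(u_2)=\log\frac{\sigma(\eta_1(0,u_2))}{1-\sigma(\eta_1(1,u_2))},\qquad f_2(u_1)=\log\frac{\sigma(\eta_2(u_1,0))}{1-\sigma(\eta_2(u_1,1))}.$$

Define

$$A(t)=[1-\sigma(\psi(t))]\psi'(t)+\sigma(\psi(t+q))\psi'(t+q),\qquad B(t)=\int_0^1\psi'(t+qu)\,du,$$

and put $\varphi_q=A/B$. Differentiating $f_1,f_2$ by means of (16) and integrating over $[0,1]$ gives

$$\sqrt n\,\Lambda=g\,B(t_1)B(t_2)\big[\varphi_q(t_2)-\varphi_q(t_1)\big]+o_P(1). \tag{17}$$

The main term does not depend on $y'$.

**(Nondegeneracy)** For each $q>0$, the function $\varphi_q$ is real analytic and tends to one at $+\infty$. By symmetry, $\psi(0)=-\tau$ and $\psi(q)=\tau$ for some $\tau>0$. Since $\sigma'\ge\sigma'(\tau)$ on $[-\tau,\tau]$,

$$A(0)=\frac{2\sigma(\tau)}{1+q\sigma'(\tau)},\qquad B(0)\le\frac1{1+q\sigma'(\tau)} .$$

Thus $\varphi_q(0)\ge2\sigma(\tau)>1$. So $\varphi_q$ is not constant, and its level sets have measure zero.

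We have $q\in[c,C]$. Also $\|\theta_0\|_2\in[c,C]$ with probability tending to one. Indeed, for $y'=y$, the last $p-1$ coordinates of $\nabla\ell(0)$ are i.i.d. $N(0,(n-2)/4)$, so $cn\le\|\nabla\ell(0)\|_2\le Cn\|\theta_0\|_2$.

Conditionally, $t_1,t_2$ are independent $N(0,\|\theta_0\|_2^2)$. The probability that $|\varphi_q(t_2)-\varphi_q(t_1)|\le\alpha$ decreases to zero as $\alpha\downarrow0$. It is upper semicontinuous in $(q,\|\theta_0\|_2)$, so the convergence is uniform on $[c,C]^2$.

Given $x_1$, the variable $g$ is Gaussian with variance of order one. Moreover $B\ge1/(1+q/4)$, and $|\eta_i(u)|\le|t_i|+q+1$. Hence the absolute value of the main term in (17), and both products in (4), are bounded away from zero in probability, uniformly in $y'$. Since $D$ is the second product times $e^\Lambda-1$, the same holds for $\sqrt n\min_{y'}|D(y')|$. This proves the lemma. ∎

*Proof of Theorem 2.* **(A)** By Lemma 4, with probability tending to one, every $y'$ within distance $L+1$ of $y$ has $\mu(y')\ge c$. Lemma 1 then bounds the fitted linear predictor in $\|\cdot\|_n$. At least half of the residuals are therefore bounded away from zero, and $b(y')\ge cn$. Together with Lemma 5, this shows that

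$$\mathbb P\big(y\in G,\ \mu(y)\ge c,\ b(y)\ge cn\big)\to1. \tag{18}$$

So, with probability tending to one over $X$, this event has conditional probability at least $1/2$. Then $\Gamma(\sigma(X\theta^*))\ge c^2/2$, and Theorem 1 applies.

**(B)** We have $\|e^{|X\theta^*|}\|_n=O_P(1)$, so $X\theta^*\in\mathcal S$ with probability tending to one. By (18), Proposition 1(ii) and the assumption on $\tilde\pi$, we get $\mathbb P(y\in\mathcal A)\to1$. The loss of $\delta_{\rm safe}$ is bounded, because $\zeta\|z\|_2\le\sqrt n$. Hence its risk tends to zero in probability. The risk of the MLE is at least $c$ by (A).

**(C)** By [14], $\mathbb P_{\theta^*}(y\text{ is not separable}\mid X)\to0$ in probability. Apply Theorem 1(C). ∎

## E Proofs of the Corollaries

**Corollary 1.** Let $\gamma_n^2=\theta^{*\top}\Sigma\theta^*$. Gaussian conditioning gives

$$\beta^*:=\Sigma^{-1}\mathbb E[\bar y_1x_1]=\theta^*m(\gamma_n)/\gamma_n,$$

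with $\beta^*=0$ if $\gamma_n=0$. The assumptions bound the eigenvalues of $\Sigma$ above and below.

Put $\hat\Sigma=T_\nu(X^\top X/n)$. With probability tending to one, all entries of $X^\top X/n-\Sigma$ are at most $\nu$ in absolute value. Then $\hat\Sigma-\Sigma$ is $O(\nu)$ and $\hat\Sigma^{-1}$ is $O(1)$, both in operator norm and in maximal absolute row sum. The argument of $S_\lambda$ equals

$$\beta^*+\hat\Sigma^{-1}(X^\top\bar y/n-\Sigma\beta^*)+\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\beta^* .$$

With probability tending to one, the second term has sup norm at most $\lambda$, and the third has Euclidean norm $O(\nu)$. Since $S_\lambda$ is 1-Lipschitz, $\|\hat\beta-\beta^*\|_2\le2\sqrt k\lambda+O(\nu)$. It follows that $\|X\hat\beta\|_n=m(\gamma_n)+O_P(\sqrt{k\log p/n})$.

The function $m$ is odd and smooth with $m'>0$, so $m^{-1}(t)/t$ is smooth near $m(\gamma)$. Therefore $\|X(\tilde\theta-\theta^*)\|_n^2=O_P(k\log p/n)$. Apply Theorems 1(B) and 2 with $\tilde\pi=\sigma(X\tilde\theta)$ and any $\epsilon\ge(k\log p/n)^{1/4}$ satisfying (6). ∎

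**Corollary 2.** Choose $\epsilon$ satisfying (6). If $y$ certifies some $\eta^0\in\mathcal S$, report the points of $[0,1]^n$ within distance $\epsilon$ of $\sigma(\eta^0)$. Otherwise report $[0,1]^n$. This set is honest by Proposition 1(i). If $\kappa<\kappa^*(\gamma)$, then (18) and Proposition 1(ii) show that its diameter is at most $2\epsilon$ with probability tending to one.

Conversely, suppose $X\beta$ separates $y$. For large $t$, the labeling $y$ has probability above $0.05$ under $t\beta$, so honesty forces $\sigma(tX\beta)\in\mathcal C(y)$. Thus $y$ lies in the closure of $\mathcal C(y)$. If $\kappa>\kappa^*(\gamma)$, this closure contains both $y$ and $\sigma(X\theta^*)$ with probability at least $0.95-o(1)$. Their squared distance in $\|\cdot\|_n$ converges in probability to $\mathbb E\sigma'(\gamma Z)>0$. ∎
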